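# When Perfect Gossip Is Not Enough: Sharp Thresholds for the Gap to Centralization in Decentralized Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple gossip steps (MGS) are meant to bring decentralized SGD close to centralized mini-batch SGD. Li et al. (2025) asked whether enough gossip closes the gap, and argued that it does not by comparing two upper bounds. We bound the gap itself, from both sides, for identically distributed agents, bounded $\beta$-smooth non-convex losses, and step sizes $\eta_t\le c/t$. With $n$ samples per agent and $n^{o(1)}$ agents, the worst-case gap jumps from $0$ to $1$ at $T=n^{1+1/(c\beta)+o(1)}$ iterations. For non-increasing step sizes it jumps at $T=n^{1+3/(2c\beta)+o(1)}$.

1) *Below the threshold*, enough gossip reproduces the centralized training and population risks on every problem.

2) *Above the threshold*, there is a problem on which both methods fit the training data, centralized SGD has population risk $o(1)$, and decentralized SGD has population risk $1-o(1)$ for every number of gossip steps, including infinity.

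The cause is the fixed partition of the data, which plants a hidden coloring in the sequence of batches.

## 1 Introduction

In decentralized SGD, each of $m$ agents takes a gradient step on its own $n$ samples and then averages its model with its neighbors. DSGD-MGS repeats the averaging $Q$ times per iteration. As $Q$ grows the agents agree more closely, and one expects to recover centralized training.

Li et al. [1] argue otherwise. With $a=c\beta$, they report a generalization bound of order $T^{a/(a+1)}/(nm^{1/(2a+2)})$ as $Q\to\infty$. They compare it with the centralized bound $T^{a/(a+1)}/(nm)$ and conclude that a gap remains. Two upper bounds cannot establish this, and the second one is a bound for batch size one [2, 3]. The comparison therefore leaves two questions open.

> **(1)** If all agents sample from the same distribution, can there be a gap that no amount of gossip removes?
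>
> **(2)** If so, how long must training run before it can appear?

For Question 1, the answer is yes, and the gap can be nearly the whole range of the loss. Under perfect gossip, every batch contains one point from each agent. A centralized batch is drawn from the pooled data. The two kinds of batch look alike one at a time, but a long sequence of the first kind admits a coloring of the data in which each batch sees every color. A long sequence of the second kind does not. We build a smooth loss on which SGD detects the difference.

For Question 2, we determine the exponent exactly. It depends on the class of step sizes.

| Step sizes | Worst-case gap tends to 0 | Worst-case gap tends to 1 |
|---|---|---|
| any $\eta_t\le c/t$, as in [1] | $T\le n^{1+1/a-\epsilon}$ | $T\ge n^{1+1/a+\epsilon}$ |
| non-increasing, or exactly $c/t$ | $T\le n^{1+3/(2a)-\epsilon}$ | $T\ge n^{1+3/(2a)+\epsilon}$ |

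Here $m=n^{o(1)}$ and $T$ is polynomial in $n$. Our contributions are:

- An upper bound on the difference between the risks of the two algorithms on the same problem. For monotone step sizes it remains informative polynomially longer than the stability bounds in [1, 2, 3].
- A lower bound with the matching threshold, from a single instance that works for every $Q$.
- A second instance on which the roles are reversed, so neither algorithm dominates the other.

## 2 Related Works

**Generalization of decentralized SGD.** Hardt et al. [2] proved the stability bound for non-convex SGD with steps $c/t$. Le Bars et al. [3] obtained $O(T^{a/(a+1)}/(nm^{1/(a+1)}))$ for every doubly stochastic matrix. Their result covers MGS by taking the matrix $W^Q$, since bounded smooth losses are Lipschitz. Wang et al. [4] give high-probability guarantees, and Zhang et al. [5] prove lower bounds on the stability of centralized SGD. The effect of communication on generalization has also been studied in federated learning [6] and in a feature-learning model [7]. These results do not determine how far apart the two algorithms can be on one problem. In particular, two algorithms can both have small generalization error and very different population risks.

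**Partitioned and pooled sampling.** Meng et al. [8] compare convergence bounds for local and global shuffling. Yun et al. [9] give tight optimization rates for distributed shuffling methods, and Vogel et al. [10] quantify the value of repartitioning for tuplewise losses. We know of no earlier threshold for when a random partition begins to affect the risk of non-convex SGD.

**Sources of the techniques.** The second-moment method over pairs of colorings comes from random graph coloring and planted partition models [11, 12]. That the order of samples matters only at second order in the step size is familiar from shuffling analyses; see [13]. Summing centered local errors as a martingale is standard in numerical SDE theory [14]. Using parameters as a clock and a memory follows Abbe et al. [15], and encoding the training set in the iterate follows Schliserman et al. [16]. Drori and Shamir [17] used smooth interpolation to construct hard instances for SGD. What remains to be found is how much information about the batches can survive a fixed smoothness and step-size budget.

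## 3 Background

### 3.1 Risks in Decentralized Learning

Each of $m\ge2$ agents holds $n\ge2$ points. The $N=mn$ points of the pooled sample $S$ are drawn independently from one distribution $\mathcal D$. The population and empirical risks are
$$R(\theta)=\mathbb E_{Z\sim\mathcal D}\,\ell(\theta;Z),\qquad R_S(\theta)=\frac1N\sum_{z\in S}\ell(\theta;z).$$
The generalization error of an output $\theta$ is $\mathbb E[R(\theta)-R_S(\theta)]$.

### 3.2 DSGD-MGS and Centralized Mini-Batch SGD

Both algorithms run for $T\ge2$ steps from the same initial point with the same step sizes. In **DSGD-MGS**, agent $j$ draws $Z_{tj}$ uniformly from its own data, and
$$\theta_k^{(t)}=\sum_{j=1}^m(W^Q)_{kj}\Big(\theta_j^{(t-1)}-\eta_t\nabla\ell(\theta_j^{(t-1)};Z_{tj})\Big).$$

**Centralized SGD** draws a fresh batch of $m$ points from $S$ at each step, with or without replacement inside the batch. Our results hold for both versions. We write $\theta^{\rm cen}$ for its output.

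List the data as $z_1,\dots,z_N$. An index array $X\in[N]^{T\times m}$ defines the recursion
$$\theta_t=\theta_{t-1}-\eta_tg_t(\theta_{t-1}),\qquad g_t=\frac1m\sum_{j=1}^m\nabla\ell(\cdot\,;z_{X_{tj}}).\tag{3.1}$$
Call a row *rainbow* for a coloring with $m$ colors if it contains every color. We use three laws for $X$:

- $P_{\rm wr}$: all entries are independent and uniform.
- $P_{\rm wor}$: the rows are independent and uniform among rows with distinct entries.
- $P_\infty$: a coloring $\sigma:[N]\to[m]$ with classes of size $n$ is drawn uniformly. Given $\sigma$, the rows are independent and uniform among rainbow rows.

The first two give centralized SGD. By exchangeability of the data, the third gives DSGD-MGS with $Q=\infty$, where $\sigma$ records the owner of each point.

## 4 Generalization Analysis

We state the assumptions, then the upper and lower bounds. Proofs are in the Appendix.

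### 4.1 Definition and Assumption

**Definition 1 (Gossip matrix).** $W$ is symmetric and doubly stochastic, with $\rho=\|W-\mathbf 1\mathbf 1^\top/m\|_2<1$. Its spectral gap is $\delta=1-\rho$.

**Definition 2 (Schedules).** $\mathcal S_1$ is the class of deterministic schedules with $0\le\eta_t\le c/t$. The class $\mathcal S_{3/2}$ consists of its non-increasing members.

**Assumption 1.** For every $z$, the function $\ell(\cdot\,;z):\mathbb R^d\to[0,1]$ has a $\beta$-Lipschitz gradient.

An *instance* consists of such a loss in any dimension, a distribution, an initial point and a schedule. For $p\in\{1,3/2\}$, put
$$a=c\beta,\qquad\Lambda=m\log(nT),\qquad s_p=\frac{T^{a/(a+p)}}{n}.$$
Constants $C$ depend only on $a$ and may change from line to line. After rescaling $\theta$, we take $\beta=1$. Then $\eta_t\le a/t$ and $\|\nabla\ell\|^2\le2\ell\le2$.

**Remark 1.** Assumption 1 is the hypothesis of the stability analysis in [1], and it implies the noise and heterogeneity bounds assumed there. We do not add the Polyak–Łojasiewicz condition used in their optimization bound. The gradient of a bounded smooth function tends to zero along a maximizing sequence, so that condition would force $R_S$ to be constant.

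### 4.2 The Gap Between DSGD-MGS and Centralized SGD

**Upper bound.** Let $\Pi$ be a partition of the steps into *cells*. Let $H_\Pi$ record how often each index occurs in each cell. These counts hide the coloring when there are somewhat fewer than $n$ cells, even if the cells are long.

**Lemma 1 (Counts hide the partition).** There is an absolute constant $C_0$ such that, if $C_0\Lambda^7|\Pi|\le n$, then for $P\in\{P_\infty,P_{\rm wor}\}$,
$$\chi^2\big(P\circ H_\Pi^{-1}\,\big\|\,P_{\rm wr}\circ H_\Pi^{-1}\big)\le C_0\Lambda^7|\Pi|/n.$$

For a suitable partition, the same counts nearly determine the output.

**Lemma 2 (Counts determine the output).** Fix the data and a schedule in $\mathcal S_p$. Let $K$ be a power of $4$ with $C\Lambda^8K\le n$. There are a partition $\Pi$ with at most $C\Lambda K$ cells and a function $\vartheta$ of $H_\Pi$ such that, under each of the three laws,
$$\mathbb E\|\theta_T-\vartheta\|\le C\Lambda\,T^aK^{-a-p}.$$

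**Theorem 1 (No gap below the threshold).** For every instance with schedule in $\mathcal S_p$, every agent $k$, and $f\in\{R,R_S\}$,
$$\big|\mathbb Ef(\theta_k^{(T)})-\mathbb Ef(\theta^{\rm cen})\big|\le C\Lambda^4s_p^{1/3}+C\sqrt m\,T^a\rho^Q.$$

**Remark 2 (Beyond stability).** The second term is at most $1/n$ once $Q\ge C\delta^{-1}\log(mnT)$. The theorem compares the excess risks and, up to a factor two, the generalization errors. For $m=n^{o(1)}$, the bounds of [1, 2, 3] become vacuous at $T=n^{1+1/a+o(1)}$. With monotone steps, the two algorithms continue to agree up to the larger exponent $1+3/(2a)$. The proof also applies to any fixed dataset split uniformly at random.

**Lower bound.** The conclusion fails as soon as $s_p$ exceeds a power of $\Lambda$.

**Theorem 2 (Maximal gap above the threshold).** There is $C$ such that, if $n\ge\Lambda^C$ and $s_p\ge\Lambda^C$, some instance with schedule in $\mathcal S_p$ has the following properties.

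(a) With probability at least $1-C/\Lambda$, centralized SGD satisfies
$$R_S(\theta^{\rm cen})\le C/\Lambda,\qquad R(\theta^{\rm cen})\le C/\Lambda.$$

(b) For all $W$ and $Q\le\infty$ with $\delta Q\ge1/n$, with probability at least $1-C/\Lambda$, every agent satisfies
$$R_S(\theta_k^{(T)})\le C/\Lambda,\qquad R(\theta_k^{(T)})\ge1-C/\Lambda.$$

For $p=3/2$ the schedule is exactly $c/t$. There is also an instance on which the conclusions for the two algorithms are exchanged.

**Remark 3 (Optimization error does not explain the gap).** Both algorithms have vanishing training loss in Theorem 2. The final squared gradient norm $\bar G$, through which $Q$ enters the bound of [1], therefore vanishes too. Nevertheless, their generalization errors tend to $0$ and $1$ respectively.

To combine the theorems, define the worst gap that gossip cannot remove:
$$\Gamma_p=\sup_{\text{instances with schedule in }\mathcal S_p}\ \inf_{Q\ge1}\ \big|\mathbb ER(\theta_1^{(T)})-\mathbb ER(\theta^{\rm cen})\big|.$$

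**Theorem 3 (Sharp threshold).** Fix $a,\lambda>0$. Let $n\to\infty$ with $2\le m\le n^{o(1)}$, $\delta\ge1/n$ and $T=\lceil n^\lambda\rceil$. Then
$$\Gamma_p\to0\quad\text{if }\lambda<1+\frac pa,\qquad\qquad\Gamma_p\to1\quad\text{if }\lambda>1+\frac pa.$$

This follows from Theorems 1 and 2, since $\Lambda\to\infty$, $\Lambda=n^{o(1)}$ and $s_p\sim n^{\lambda a/(a+p)-1}$.

**Remark 4 (Origin of the exponents).** The coloring becomes visible after about $n$ steps, provided one knows which points shared a batch. At that time one sample moves the iterate by about $1/n$. Under the schedule $c/t$, shifting the sample to an adjacent step changes its effect by a relative amount $1/n$. About $n$ such changes add in quadrature to $n^{-3/2}$. An oscillating step size acts as a second time coordinate, which raises the relative separation to $n^{-1/2}$ and the total to $n^{-1}$. The remaining steps amplify this signal by $(T/n)^a$, so the threshold is $(T/n)^a=n^p$.

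## 5 Conclusion

A gap between DSGD-MGS and centralized mini-batch SGD can survive perfect gossip and identically distributed data. It comes from keeping one partition throughout training, and it can favor either algorithm. In the worst case it appears at exponent $1+1/(c\beta)$ for general schedules and $1+3/(2c\beta)$ for monotone ones.

**Limitation.** The thresholds match up to powers of $m\log(nT)$. We do not determine the sharp dependence on $m$, or the exact rate below the threshold. Theorem 1 does not cover heterogeneous agents. The hard instances are high-dimensional worst cases, and we do not claim that they explain the CIFAR experiments of [1].

# Appendix

## A Proof of the Upper Bound

### A.1 Proof of Lemma 1

The hypothesis implies $m\le n$. For a function on a product space, write $f=\sum_Af_A$ for its orthogonal Efron–Stein decomposition. We use the following case of the General Hypercontractivity Theorem [18, Chapter 10]. For the uniform measure on a power of $[m]$, and $q>2$,
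$$\sum_A(qm)^{-|A|}\|f_A\|_2^2\le\|f\|_{q/(q-1)}^2.\tag{A.1}$$

**The law $P_\infty$.** Consider a cell with $\Delta$ rows. Given $\sigma$, its counts are those of $m\Delta$ uniform indices conditioned on each color occurring $\Delta$ times. Their density relative to $P_{\rm wr}$ is $f_\sigma=\mathbf 1_{\mathcal E}/\pi$, where $\mathcal E$ is the conditioning event and $\pi$ is its probability. The balanced vector is the most likely of at most $(m\Delta+1)^m$ color-count vectors. Hence $\pi\ge e^{-q}$ with $q=2\Lambda$.

For independent colorings $\sigma,\sigma'$,
$$1+\chi^2=\mathbb E_{\sigma,\sigma'}\prod_{\text{cells}}\mathbb E_{\rm wr}[f_\sigma f_{\sigma'}].$$
Put $M_{ij}=|\sigma^{-1}(i)\cap\sigma'^{-1}(j)|/n$ and $\varrho=\|M-\mathbf 1\mathbf 1^\top/m\|_F$. The two colors of a uniform index have joint law $M/m$. The doubly stochastic matrix $M$ preserves constants, and acts on mean-zero functions with norm at most $\varrho$. Viewing $f_\sigma$ as a function $f$ of the colors, we get
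$$\mathbb E_{\rm wr}[f_\sigma f_{\sigma'}]\le\sum_A\varrho^{|A|}\|f_A\|_2^2.$$

Here $f_\emptyset=1$. Also $f_A=0$ when $|A|=1$, because each color remains uniform given $\mathcal E$. Finally, $\|f\|_{q/(q-1)}=\pi^{-1/q}\le e$.

If $qm\varrho\le1$, then (A.1) bounds the sum by $1+e^2(qm\varrho)^2$. Otherwise, we use $\mathbb E_{\rm wr}[f_\sigma f_{\sigma'}]\le1/\pi\le e^{q(qm\varrho)^2}$. Since $m\le\Lambda$, both cases give
$$\mathbb E_{\rm wr}[f_\sigma f_{\sigma'}]\le\exp(C\Lambda^5\varrho^2).$$

Hoeffding's inequality for sampling without replacement gives $\Pr(|M_{ij}-1/m|>u)\le2e^{-2nu^2}$. Thus $\mathbb Ee^{n(M_{ij}-1/m)^2}\le3$, and by convexity $\mathbb Ee^{n\varrho^2/m^2}\le3$. For $C\Lambda^7|\Pi|\le n$, Jensen's inequality now yields
$$1+\chi^2\le3^{C\Lambda^7|\Pi|/n}\le1+2C\Lambda^7|\Pi|/n.$$

**The law $P_{\rm wor}$.** Let $\varphi$ be the density of one row. A uniform row has a repeated entry with probability at most $m/(2n)$, so $\omega:=\|\varphi-1\|_2\le\sqrt{m/n}$. Since $\varphi$ is symmetric with uniform marginals,
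$$\varphi=1+\sum_{|A|\ge2}\varphi_A,\qquad\|\varphi_A\|_2\le\omega\binom m{|A|}^{-1/2}.$$

The counts of a cell with $\Delta$ rows have density $\operatorname{Sym}\prod_{\rm rows}\varphi$, where $\operatorname{Sym}$ averages over permutations of the $m\Delta$ slots. Expand the product. Consider a term $g$ that uses nonempty sets of sizes $j_1,\dots,j_d$ in $d$ rows. It is a single Efron–Stein component on $j=\sum_ij_i$ slots. Permutations move it to each $j$-set equally often, and components on different sets are orthogonal. Therefore
$$\|\operatorname{Sym}g\|_2\le\binom{m\Delta}j^{-1/2}\omega^d\prod_i\binom m{j_i}^{-1/2}.$$

One way to form a $j$-set is to choose $d$ slots in each of the first two columns, and $j_i-2$ slots from the other columns in row $i$. Hence
$$\binom{m\Delta}j\ge\binom\Delta d^2\prod_i\binom{m-2}{j_i-2}\ge\binom\Delta d^2m^{-2d}\prod_i\binom m{j_i}.$$
There are $\binom\Delta d\prod_i\binom m{j_i}$ terms with a given sequence of sizes. Their symmetrized norms therefore sum to at most $(m\omega)^d$. There are at most $m^d$ sequences of length $d$, so
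$$\Big\|\operatorname{Sym}\prod_{\rm rows}\varphi-1\Big\|_2\le\sum_{d\ge1}(m^2\omega)^d\le2m^2\omega.$$
The cells are independent, so $1+\chi^2\le(1+4m^5/n)^{|\Pi|}$. This proves the lemma. ∎

We will apply it through the Cauchy–Schwarz inequality: for any function $Y$ of $H_\Pi$,
$$|\mathbb E_PY-\mathbb E_{\rm wr}Y|\le\sqrt{\chi^2}\,\|Y\|_{L^2(P_{\rm wr})}.\tag{A.2}$$

### A.2 Proof of Lemma 2

If $T\le K$, use singleton cells and $\vartheta=\theta_T$. Assume from now on that $T>K$.

**Step 1: The partition.** The first $K$ steps are singleton cells. Divide the later steps into *stages* $(L,2L]$ with $L=2^jK$. Cut each stage into $B=K^{p-1/2}$ *windows* of length $\Delta=L/B$, discarding steps beyond $T$.

Within a stage, put $\eta=a/L$ and round each $\eta_t$ down to a multiple $\hat\eta_t$ of $\eta/B$. A cell consists of the steps of one window that have the same $\hat\eta_t$.

For $p=1$, a stage has at most $B^2=K$ cells. For $p=3/2$, monotonicity gives at most $2B=2K$ cells. Thus $|\Pi|\le C\Lambda K$.

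**Step 2: The error in one window.** Let $\Phi_i(x)$ be the result of running (3.1) through window $i$ from $x$. Let $G_i(x)=\sum_t\hat\eta_tg_t(x)$, with the sum over that window. This is a function of the window's cell counts.

We claim there is a deterministic map $b_i$ such that, for fixed $x$,
$$\|\Phi_i(x)+G_i(x)-b_i(x)\|_{L^2}\le\nu:=C\eta\sqrt\Delta/B.\tag{A.3}$$
The proof uses only that the rows are independent with $\mathbb Eg_t=\bar g:=\nabla R_S$. This holds under both centralized laws, and under $P_\infty$ given $\sigma$.

Let $x_t$ and $x_t^\circ$ be the stochastic and full-gradient paths from $x$. Then
$$x_t-x_t^\circ=-\sum_{l\le t}\eta_l\big(g_l(x_{l-1})-g_l(x_{l-1}^\circ)\big)-\sum_{l\le t}\eta_l(g_l-\bar g)(x^\circ_{l-1}).$$
The second sum has independent centered terms. Since $\eta\Delta=a/B\le a$, Grönwall's inequality gives $\|x_t-x_t^\circ\|_{L^2}\le C\eta\sqrt\Delta$.

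Set $b_i(x)=x^\circ_{\rm end}+\sum_t\hat\eta_t\bar g(x)$. The vector in (A.3) equals
$$-\sum_t\eta_t\big(g_t(x_{t-1})-g_t(x^\circ_{t-1})\big)-\sum_t\Big[\eta_t(g_t-\bar g)(x^\circ_{t-1})-\hat\eta_t(g_t-\bar g)(x)\Big].$$
The first sum has $L^2$ norm at most $(a/B)C\eta\sqrt\Delta$. The terms of the second are independent and centered. Each is bounded by $C\eta/B$, because $\|x_t^\circ-x\|\le C/B$ and $|\eta_t-\hat\eta_t|\le\eta/B$. This proves (A.3).

**Step 3: The comparison path.** Define
$$\vartheta_0=\theta_K,\qquad\vartheta_i=\mathbb E_{\rm wr}[\Phi_i(\vartheta_{i-1})\mid H_\Pi],\qquad e_i=\Phi_i(\vartheta_{i-1})-\vartheta_i.$$
These are defined for every array, because $P_{\rm wr}$ has full support. We use the same functions under all three laws. By independence of the cells, $\vartheta_i$ depends only on the counts up to window $i$.

With $D_i=(\Phi_i+G_i-b_i)(\vartheta_{i-1})$, we have
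$$e_i=D_i-\mathbb E_{\rm wr}[D_i\mid H_\Pi].$$
Conditioning on earlier rows and on $\sigma$, (A.3) gives $\|D_i\|_{L^2}\le\nu$ under each law. Under $P_{\rm wr}$ the $e_i$ are conditionally independent and centered given $H_\Pi$, and $\|e_i\|_{L^2}\le\nu$.

**Step 4: Cancellation within a stage.** We show that, under each law, the largest norm of a partial sum of the $e_i$ in one stage has expectation at most $CK^{-p}$.

Suppose first that $\Delta\le K$. Split the stage into at most $L/K$ groups of at most $K/\Delta$ consecutive windows. For one group, let $Y$ be the largest norm of a partial sum. Doob's inequality gives
$$\|Y\|_{L^2(P_{\rm wr})}\le2\nu\sqrt{K/\Delta}.$$
Refine $\Pi$ by making the steps of this group singletons. This adds at most $K$ cells, and $Y$ is a function of the refined counts. Lemma 1 gives $\chi^2\le1$ for the refinement, so (A.2) gives $\mathbb E_PY\le4\nu\sqrt{K/\Delta}$. The sum over the groups is at most
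$$\frac LK\cdot\frac{C\eta\sqrt K}B\le\frac C{B\sqrt K}=CK^{-p}.$$

Suppose instead that $\Delta>K$. Applying (A.2) to $\|\mathbb E_{\rm wr}[D_i\mid H_\Pi]\|$ gives $\mathbb E_P\|e_i\|\le3\nu$. The sum over the windows is at most $3B\nu\le C/(B\sqrt\Delta)\le CK^{-p}$.

There are at most $C\Lambda$ stages. Hence $E^*=\max_i\|\sum_{l\le i}e_l\|$ satisfies $\mathbb EE^*\le C\Lambda K^{-p}$.

**Step 5: Propagation.** Let $d_i$ be the true iterate after window $i$ minus $\vartheta_i$. The map $\Phi_i-\mathrm{id}$ has Lipschitz constant at most $\lambda_i=\prod_t(1+\eta_t)-1$, with the product over the window. Summing the recursion for $d_i$ gives
$$\|d_i\|\le E^*+\sum_{l\le i}\lambda_l\|d_{l-1}\|.$$
Therefore $\|d_i\|\le E^*\prod_l(1+\lambda_l)\le E^*(T/K)^a$. Take $\vartheta$ to be the last $\vartheta_i$. ∎

### A.3 Proof of Theorem 1

**Perfect gossip.** Condition on $z_1,\dots,z_N$. Then $f$ is a fixed $\sqrt2$-Lipschitz function with values in $[0,1]$.

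Write $s=s_p$. We may assume $s\le1$, so that $ns^{2/3}\ge ns\ge1$. Choose a power of four $K\in[ns^{2/3},4ns^{2/3})$. If $C\Lambda^8K>n$, the claim is trivial after increasing its constant. Otherwise Lemmas 1 and 2 and (A.2) give, for each law $P$,
$$|\mathbb E_Pf(\theta_T)-\mathbb E_{\rm wr}f(\vartheta)|\le C\Lambda\Big(\frac{ns}K\Big)^{a+p}+C\Lambda^4\sqrt{K/n}\le C\Lambda^4s^{1/3}.$$
The triangle inequality proves the case $Q=\infty$.

**Finite gossip.** We may assume $\rho^Q\le1/2$. Couple DSGD-MGS with the perfect-gossip run $\theta_t$ by using the same samples. Let $\bar\theta_t$ be the average of the agents, and put $J_t^2=\sum_k\|\theta_k^{(t)}-\bar\theta_t\|^2$. Then $J_t\le\rho^Q(J_{t-1}+a\sqrt{2m})$, so $J_t\le C\sqrt m\rho^Q$. Also
$$\|\bar\theta_t-\theta_t\|\le(1+\eta_t)\|\bar\theta_{t-1}-\theta_{t-1}\|+\eta_tJ_{t-1}/\sqrt m.$$
It follows that $\|\bar\theta_T-\theta_T\|\le CT^a\rho^Q$, and hence $\|\theta_k^{(T)}-\theta_T\|\le C\sqrt m\,T^a\rho^Q$. ∎

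## B Proof of the Lower Bound

We prove Theorem 2. It is trivial for bounded $\Lambda$, so assume $\Lambda$ is large in terms of $a$. The loss will record the batches used in a time interval $(\tau,2\tau]$, test whether they came from a partition, and amplify the result.

### B.1 An Extension Lemma

We use Wells' theorem, in the form of [19, Theorem 3.4]. Let $f:E\to\mathbb R$ and $G:E\to\mathbb R^d$ be defined on $E\subset\mathbb R^d$. Suppose that for all $x,y\in E$,
$$f(y)-f(x)-\tfrac12\langle G(x)+G(y),y-x\rangle\le\tfrac M4\|x-y\|^2-\tfrac1{4M}\|G(x)-G(y)\|^2.$$
Then $(f,G)$ extends to a pair $(F,\nabla F)$ on $\mathbb R^d$ with $\operatorname{Lip}(\nabla F)\le M$.

**Lemma 3.** Suppose that $|f|\le1$, $\|G\|\le1$, $G$ is $1$-Lipschitz, and
$$|f(y)-f(x)-\langle G(x),y-x\rangle|\le\|x-y\|^2\qquad(x,y\in E).$$
Then there is an extension with $|F|,\|\nabla F\|,\operatorname{Lip}(\nabla F)\le12$. It vanishes, together with its gradient, at distance at least $1$ from $E$.

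*Proof.* Set $f=0$ and $G=0$ at all points at distance at least $1$ from $E$. On the enlarged set, $G$ is still $1$-Lipschitz and the remainder is at most $2\|x-y\|^2$. Wells' condition holds with $M=11$, since $5/2\le11/4-1/44$. Every point is within distance $1$ of the enlarged set, which gives the bounds on $F$ and $\nabla F$. ∎

### B.2 Step Sizes and Time Stamps

Put $\varepsilon=1/\Lambda$ and $\kappa=\varepsilon/C_1$, where $C_1\ge1$ is an absolute constant fixed in B.4. We may assume $\kappa a\le1/2$. Let $\mathcal D$ be uniform on a set $\mathcal Z$ of size $\lceil\Lambda N^2\rceil$.

Let $h=1$ if $p=3/2$, and $h=\lfloor\sqrt n/\Lambda\rfloor$ if $p=1$. In both cases $h^2\le n/\Lambda^2$. Let $\tau$ be the least multiple of $h^2$ that is at least $64N\log N$. Then $n\le\tau\le129\Lambda n$. Put $w=\kappa a/(6\tau)$.

Cut $(\tau,2\tau]$ into *bins* of $h^2$ steps. Give each bin two vectors $e,e'$, with all these vectors orthonormal. We assign to each step a step size $\eta_t$ and a *stamp* $\gamma_t$. Outside $(\tau,2\tau]$, set $\eta_t=a/t$ and $\gamma_t=0$. Inside, use the vectors of the step's bin as follows.

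- **If $p=3/2$,** set $\eta_t=a/t$ and $\gamma_t=we/2$.
- **If $p=1$,** let $b=\lfloor h^2/(100m)\rfloor$. For the step in position $i\in\{0,\dots,h^2-1\}$ of its bin, set
$$\zeta_i=1+\frac{i\bmod h}{2h},\qquad\eta_t=\frac{a\zeta_i}{3\tau},\qquad\gamma_t=\frac w3\min\{i,\,h^2-i,\,b\}\Big(e+\frac i{h^2}e'\Big).$$
Call the step a *ramp* step if the minimum is less than $b$. There are at most $\tau/(50m)$ ramp steps.

In both cases the schedule lies in $\mathcal S_p$, and
$$\|\gamma_{t+1}-\gamma_t\|\le w,\qquad\|\gamma_t\|\le wh^2\le1.$$

**The clock.** Define $u_t=u_{t-1}+\kappa\eta_t\sin u_{t-1}$. Each update is an increasing homeomorphism of $[0,\pi]$, so we can choose $u_0$ with $u_\tau=\pi/2$. The sequence $u_t$ is strictly increasing. For $\tau-1\le t\le3\tau$ we have $|u_t-\pi/2|\le\kappa a\log3\le1$, so $\sin u_t\ge1/2$. Consequently
$$u_t-u_{t-1}\ge w\qquad(\tau\le t\le3\tau).\tag{B.1}$$

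**Writing the stamps.** At the points $(u_{t-1},\xi)$ with $1\le t\le T$ and $\|\xi\|\le w$, prescribe the value $\langle\gamma_t,\xi\rangle$ and the gradient $(0,\gamma_t)$.

Consider two such points, and let $D=|u_{t-1}-u_{t'-1}|$. By (B.1), $\|\gamma_t-\gamma_{t'}\|\le D$, and $D\ge w$ whenever the stamps differ. The remainder is $\langle\gamma_{t'}-\gamma_t,\xi'\rangle$, so its absolute value is at most $D^2$. Lemma 3 gives a function $\Omega$ with
$$\nabla\Omega(u_{t-1},\xi)=(0,\gamma_t)\qquad(\|\xi\|\le w).\tag{B.2}$$

### B.3 Separation of the Two Kinds of History

A *history* is an array $H=(z_{tj})$ over $\mathcal Z$, with $\tau<t\le2\tau$ and $j\in[m]$. Its *record* $V(H)$ has one block for each $z\in\mathcal Z$:
$$V(H)_z=\frac\kappa m\sum_{(t,j):\,z_{tj}=z}\eta_t\gamma_t.$$

A row is *clean* if each of its entries occurs only once in its bin. We distinguish two kinds of history.

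- $H$ is *split* if some coloring $\mathcal Z\to[m]$ makes every row rainbow.
- $H$ is *mixed* if every coloring leaves at least $\tau/4$ rows non-rainbow, and at most $\tau/16$ rows are not clean.

**Lemma 4.** If $H$ is mixed and $H'$ is split, then $\|V(H)-V(H')\|\ge\Lambda^{-C}n^{-p}$.

*Proof.* Fix a coloring that makes every row of $H'$ rainbow. Consider a clean, non-rainbow row $t$ of $H$ that is not a ramp step. It has $m$ distinct entries and differs as a set from row $t$ of $H'$. It therefore contains a point $z$ absent from row $t$ of $H'$.

Choose one such point for each such row. By cleanness, the resulting pairs $(z,\text{bin})$ are distinct. Discard a pair if $z$ occurs in $H'$ at a ramp step of that bin. This discards at most $\tau/50$ pairs. The number remaining is at least
$$\tau\Big(\frac14-\frac1{16}-\frac1{100}-\frac1{50}\Big)\ge\frac\tau9.$$
Different pairs correspond to orthogonal coordinates of the records.

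If $p=3/2$, each pair contributes a difference of norm at least $\kappa aw/(4m\tau)$.

If $p=1$, measure the pair's two coordinates in units of $\kappa awb/(9m\tau)$. The history $H$ contributes $(\zeta_i,\zeta_ii/h^2)$, where $i$ is the position of $t$. The history $H'$ contributes a sum of such vectors over positions $i'\ne i$. There are three cases.

- The sum has no terms or at least two. The first coordinates differ by at least $1/2$, since $1\le\zeta<3/2$.
- It has one term, with $i'\not\equiv i\pmod h$. The first coordinates differ by at least $1/(2h)$.
- It has one term, with $i'\equiv i\pmod h$. The second coordinates differ by at least $1/h$.

Thus each pair contributes at least $\kappa awb/(18m\tau h)$, where $b/h\ge\sqrt n/(400\Lambda^2)$.

In both cases, multiply by $\sqrt\tau/3$ and substitute $w=\kappa a/(6\tau)$ and $\tau\le129\Lambda n$. ∎

Put $\alpha=\kappa a/(5m\tau)$. Choose $r=\Lambda^{-C_2}n^{-p}$, with $C_2=C_2(a)$ large enough that the distance in Lemma 4 is at least $2r$, and also $r\le w$ and $3r\le\alpha$. The hypothesis $n\ge\Lambda^C$ lets us assume $r\ge n^{-3}$.

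### B.4 The Loss

The parameter is $\theta=(u,x,v,y)$, where:

- $u\in\mathbb R$ is the clock;
- $x=(x_z)_{z\in\mathcal Z}$ lies in the space of records;
- $v\in\mathbb R^{\mathcal Z}$ marks the points seen so far;
- $y$ has a coordinate $y_U$ for each $N$-element set $U\subset\mathcal Z$, and one more coordinate $y_{\mathcal Z}$.

The initial point is $(u_0,0,0,0)$. Let $P_zy$ keep the coordinates of $y$ whose index set contains $z$.

Let $\mathcal V$ be the set of records of mixed histories. For $|U|=N$, let
$$\mathcal C_U=\{v:\ v_z\ge\alpha\text{ for }z\in U,\ \ v_z=0\text{ for }z\notin U\}.$$
Apply Lemma 3 with value $1$ and gradient $0$ on $\mathcal V/r$ to obtain $F$. Do the same on $\mathcal C_U/r$ to obtain $F_U$. The sets $\mathcal C_U/r$ are at mutual distance at least $3$, so the supports of the $F_U$ are at mutual distance at least $1$.

Fix a smooth function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
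$$\Theta(\theta)=r^2\,\psi\Big(\frac{u-u_{3\tau-1}}r\Big)\Big[F\big(\tfrac xr\big)\tanh\tfrac{y_{\mathcal Z}}r+\Big(1-F\big(\tfrac xr\big)\Big)\sum_{|U|=N}F_U\big(\tfrac vr\big)\tanh\tfrac{y_U}r\Big],$$
$$\Psi(\theta;z)=\cos u-\Omega(u,x_z)-\tanh v_z-\Theta(\theta).$$

As a function of $\theta/r$, each factor in $\Theta/r^2$ has its value, gradient and gradient Lipschitz constant bounded by an absolute constant. Near any point, at most one summand over $U$ is nonzero. The prefactor $r^2$ cancels the effect of the rescaling on smoothness. Hence there is an absolute constant $C_1$ with $|\Psi|\le C_1/2$ and $\operatorname{Lip}(\nabla\Psi)\le C_1$. This is the constant used in B.2.

Finally, put
$$A(\xi)=\begin{cases}1-\xi^2/2,&0\le\xi\le1,\\(2-\xi)_+^2/2,&\xi\ge1,\end{cases}$$
and
$$\ell(\theta;z)=(1-\varepsilon)A(\|P_zy\|)+\frac\varepsilon2+\kappa\Psi(\theta;z).\tag{B.3}$$
Since $|A''|\le1$ almost everywhere and $|A'(\xi)|\le\xi$, the function $A(\|P_zy\|)$ is $1$-smooth. Thus $\ell$ is a convex combination of two $1$-smooth functions with values in $[0,1]$, and Assumption 1 holds.

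### B.5 A Likely Event

For each algorithm, the following hold together with probability at least $1-C/\Lambda$.

1. The $N$ training points are distinct.
2. Each is used during the first $\tau$ steps.
3. Each is used at most $6\tau/n$ times during $(\tau,2\tau]$.
4. The history is split for DSGD-MGS, and mixed for centralized SGD.

Item 1 fails with probability at most $N^2/|\mathcal Z|\le1/\Lambda$. Condition on it. Under each algorithm, the number of uses of one point in $\tau$ steps is binomial with mean $\tau/n\ge128\log N$. Items 2 and 3 therefore fail with probability at most $Ne^{-\tau/n}+N2^{-6\tau/n}$.

For DSGD-MGS, item 4 follows by coloring each point by its owner.

For centralized SGD, fix a coloring of $S$. By the AM–GM inequality, a batch drawn with replacement is rainbow with probability at most $m!/m^m\le1/2$. Since $n\ge4m$, its entries are distinct with probability at least $7/8$. A batch drawn without replacement is therefore rainbow with probability at most $4/7$.

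By Hoeffding's inequality, fewer than $\tau/4$ rows are non-rainbow with probability at most $e^{-\tau/32}$. A union bound over colorings gives $m^Ne^{-\tau/32}\le N^{-N}$. Finally, a given row fails to be clean with probability at most $m\cdot mh^2/N\le1/\Lambda$. Markov's inequality completes item 4.

We work on this event from now on.

### B.6 The Trajectories

**Step 1: Up to time $3\tau$.** During these steps the factor $\psi$ and its derivative vanish, so $\nabla\Theta=0$ and $y$ stays at zero.

By (B.2) and induction, the clock equals $u_t$ at every agent, and a use of $z$ adds $\kappa\eta_t\gamma_t$ to $x_z$ before averaging. The condition in (B.2) is maintained, because item 3 gives
$$\|x_z\|\le\frac{6\tau}n\cdot\frac{\kappa a}\tau\cdot wh^2\le w.$$

A use of $z$ also adds $\kappa\eta_t\operatorname{sech}^2v_z\ge0$ to $v_z$. Since $\operatorname{sech}^2\ge2/5$ on $[0,1]$, a use at time $t\le\tau$ leaves $v_z\ge2\kappa a/(5\tau)$ before averaging.

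For centralized SGD, it follows that at time $3\tau$ we have $x=V(H)\in\mathcal V$ and $v\in\mathcal C_S$.

For DSGD-MGS, a contribution made by agent $j$ at time $t\le2\tau$ reaches agent $k$ at time $3\tau$ with weight $(W^{Q(3\tau-t+1)})_{kj}$. Since $\delta Q\ge1/n$, this weight differs from $1/m$ by at most
$$\rho^{Q\tau}\le e^{-\tau/n}\le N^{-128}.$$
In particular it is at least $1/(2m)$, so every agent has $v\in\mathcal C_S$. Every agent also has $\|x-V(H)\|\le mN^{-128}\le r$. By Lemma 4, its $x$ is at distance at least $r$ from $\mathcal V$.

**Step 2: After time $3\tau$.** By (B.1), the factor $\psi$ now equals $1$ and has zero derivative. Step 1 gives $F(x/r)=1$ for centralized SGD and $F(x/r)=0$ for DSGD-MGS. In both runs $F_U(v/r)=\mathbf 1\{U=S\}$. All these functions have zero gradient at the points concerned, so $\Theta$ acts only on $y$.

These facts persist. The vector $x$ receives no further gradient, and gossip preserves the ball of radius $r$ about $V(H)$. The convex set $\mathcal C_S$ is preserved both by gossip and by the updates of $v$.

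Thus exactly one coordinate of $y$ moves: $y_{\mathcal Z}$ for centralized SGD, and $y_S$ for DSGD-MGS. Its index set contains every training point, so its value $Y_t$ does not depend on the samples or the agent. We have $Y_{3\tau}=0$ and
$$Y_t=Y_{t-1}+\frac at\Big[(1-\varepsilon)\min\{Y_{t-1},(2-Y_{t-1})_+\}+\kappa r\operatorname{sech}^2\frac{Y_{t-1}}r\Big].$$

**Step 3: Amplification.** The sequence $Y_t$ is non-decreasing. While $Y_{t-1}\le r$, it gains at least $2\kappa ar/(5t)$ per step. Hence $Y_{6\tau}\ge\kappa ar/5$.

Put $a'=(1-\varepsilon)a$ and $T'=\lfloor T\Lambda^{-2/a}\rfloor$. The identity $(T/n)^a=s_p^{a+p}n^p$ and the hypothesis on $s_p$ give $T'\ge6\tau$.

While $Y_{t-1}\le1$, step $t$ multiplies it by at least $1+a'/t$. Since $T^{\varepsilon a}\le e^a$, the assumption $Y_{T'}<1$ would imply
$$Y_{T'}\ge C^{-1}\kappa r\,(T'/\tau)^a\ge\Lambda^{-C_3}s_p^{a+p}$$
for some $C_3=C_3(a)$. This exceeds $1$ when the constant in Theorem 2 is large enough. Hence $Y_{T'}\ge1$.

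Each later step multiplies $(2-Y)_+$ by at most $e^{-a'/t}$. As $a'\ge a/2$,
$$(2-Y_T)_+\le\Big(\frac{T'+1}{T+1}\Big)^{a'}\le\frac C\Lambda,$$
and so $A(Y_T)\le C/\Lambda$.

**Step 4: The risks.** The last two terms of (B.3) sum to a number in $[0,\varepsilon]$.

For centralized SGD, $\|P_zy\|=Y_T$ for every $z\in\mathcal Z$. Both risks are therefore at most $C/\Lambda$, which proves (a).

For DSGD-MGS, $\|P_zy\|$ equals $Y_T$ when $z\in S$ and $0$ otherwise. Therefore $R_S\le C/\Lambda$, while
$$R\ge(1-\varepsilon)\big(1-N/|\mathcal Z|\big)\ge1-2/\Lambda.$$
This proves (b).

Exchanging $F$ and $1-F$ in $\Theta$ exchanges the coordinates that move in Step 2 and changes nothing else in the argument. This gives the second instance and completes the proof of Theorem 2. ∎
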